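# Provable Adaptivity Mitigation under Wasserstein Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein adversary can perturb the data distribution before sampling, or perturb the sample after seeing it. These oblivious and adaptive attacks are known to be equivalent, up to a polynomial increase in sample size, on finite domains. We determine when they are equivalent in normed spaces. Suppose the adaptive $\mathrm W_p$ budget is $\varepsilon$ and the oblivious budget is $\varepsilon+\sigma$. Then oblivious robustness implies adaptive robustness for every statistical task if and only if the dimension $k$ is finite and either $p<\infty$ or $\sigma>0$. In every other case, including pointwise attacks without slack on the real line, some task needs two samples against the oblivious adversary and is unsolvable against the adaptive one. For small slack, the worst-case sample cost grows as $\Theta(k^2)$ in every norm. In $\ell_q^k$, it stays bounded exactly when $\sigma/\varepsilon=\Omega(k^{\max\{1/q,1/2\}})$. The upper bounds convert transport slack into a Kullback–Leibler budget, and the lower bounds apply to all algorithms.

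## 1 Introduction

Training data can be corrupted by small changes to every example. Guarantees against such corruption are often stated for distributions. An algorithm receives $n$ independent samples from a law near the true law $\mathcal D$, and one bounds

$$\sup_{\nu:\ \mathrm W_p(\mathcal D,\nu)\le\varepsilon}\ \mathbb E_{\nu^{n}}[f],\tag{1}$$

where $f$ is the probability that the algorithm fails on a given input.

However, an attacker who holds the dataset can coordinate its changes across the examples, and (1) does not cover this. Blanc et al. (2022, Question 1) asked whether, for a given type of corruption, every algorithm robust to the oblivious attack can be made robust to the adaptive one. Blanc and Valiant (2025) answered yes when each point has a bounded number of possible replacements. A perturbation in a normed space has a continuum of choices and can encode the entire sample. Their theorem therefore leaves open whether the equivalence holds there, and whether a dependence on the dimension is unavoidable.

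Our starting point is the statistically robust Wasserstein framework of Liu et al. (2025). It accounts for perturbation by a transport budget and for sampling error by a Kullback–Leibler (KL) budget. It then certifies robustness at radius $\varepsilon$ by working at radius $\varepsilon+\sigma$. We use the slack $\sigma$ to limit the information that each corrupted point carries about the sample. The effect of adaptivity can then be charged to a small KL budget.

Our contributions are the following.

- We determine exactly which normed spaces, orders $p$ and slacks $\sigma$ admit the equivalence.
- We prove a certificate for all algorithms in terms of a KL budget, with no boundedness or finite-precision assumption.
- For small slack, we show that the optimal dependence on the dimension is quadratic in every norm.
- We find the order of the slack that removes the dimension in $\ell_q^k$, for every $q\in[1,\infty]$.

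## 2 Related Works

**Adaptive and oblivious adversaries.** Blanc et al. (2022) proved equivalence for statistical query algorithms and for additive contamination. Blanc and Valiant (2025) showed that $O(n^4\ln^2d/\delta^4)$ samples suffice, up to error $\delta$, when each point has at most $d$ replacements. They handle continuous domains through the number of bits that the algorithm reads. Their lower bound in terms of $d$ is $\widetilde\Omega(n\ln d)$ and concerns subsampling only.

Canonne et al. (2023) separated the two adversaries for Gaussian mean testing. Lechner et al. (2025) gave an infinite separation for additive contamination. Vallinayagam et al. (2026) compared the adversaries in binary testing after rescaling the contamination rate. These works add, delete or replace a fraction of the data. Wasserstein corruption has been studied for particular estimation problems by Zhu et al. (2022) and Chao and Dobriban (2023).

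**Transport and KL budgets.** Bennouna and Van Parys (2022) combined a Lévy–Prokhorov ball with a KL ball, and Liu et al. (2025) developed the Wasserstein version. Randomized smoothing (Cohen et al., 2019) also turns displacement into statistical closeness. Its limits in high dimension are known (Yang et al., 2020), but those limits concern noise-based certificates and not arbitrary algorithms.

## 3 Preliminaries

**Notations.** Let $\mathcal Z\ne\{0\}$ be a separable real Banach space of dimension $k\le\infty$. Fix $p\in[1,\infty]$, $\varepsilon>0$ and $\sigma\ge0$, and put $b=\varepsilon+\sigma$. The distance $\mathrm W_p(\mu,\nu)$ is the least $L^p$ norm of $\|X-Y\|$ over couplings of $\mu$ and $\nu$. We write $\mathrm{KL}$, $\mathrm{TV}$ and $\mathrm I$ for KL divergence, total variation and mutual information. The letters $c,C$ denote positive absolute constants, and $1/\infty=0$.

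**Definition 1 (Adversaries).** An *oblivious* adversary with budget $b$ chooses $\nu$ with $\mathrm W_p(\mathcal D,\nu)\le b$, and the algorithm receives independent samples from $\nu$. An *adaptive* adversary with budget $\varepsilon$ sees independent $X_1,\dots,X_m\sim\mathcal D$ and returns $Y_1,\dots,Y_m$ with

$$\Big(\frac1m\sum_{i=1}^m\|X_i-Y_i\|^p\Big)^{1/p}\le\varepsilon.$$

For $p=\infty$, the left side is the maximum displacement. Both adversaries know $\mathcal D$ and the algorithm, but not its random choices.

**Definition 2 (Price of adaptivity).** A *task* is a family of Borel distributions on $\mathcal Z$, with a measurable set of correct outputs for each. The error of an algorithm is its worst-case probability of an incorrect output. Let $M(n)$ be the least $m\ge1$ with the following property. Every task solvable with error $1/10$ from $n$ samples against oblivious budget $\varepsilon+\sigma$ is solvable with error $1/3$ from $m$ samples against adaptive budget $\varepsilon$. If there is no such $m$, set $M(n)=\infty$.

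## 4 Statistically Robust Filtering

Section 4.1 introduces filters and computes their KL budgets. Section 4.2 turns these budgets into guarantees against adaptive attacks. The proofs are in Appendices A.1 and A.2.

### 4.1 Filters and the ambiguity set

The ambiguity set of Liu et al. (2025) is

$$\mathcal U_{\varepsilon,\gamma}(\mu)=\{\mathcal D:\ \exists\,\bar{\mathcal D}\text{ with }\mathrm W_p(\mu,\bar{\mathcal D})\le\varepsilon,\ \mathrm{KL}(\bar{\mathcal D},\mathcal D)\le\gamma\}.$$

They center it at the empirical distribution, and their bound involves a covering number of the domain. We center it at the conditional law of one corrupted point given a few others. The required KL radius is small if those other points have passed through a filter.

**Definition 3 (Filter).** A Markov kernel $K$ on $\mathcal Z$ is a $(\sigma,\eta)$-*filter* if $K_y\{z:\|z-y\|>\sigma\}\le\eta$ for all $y$. It has *KL budget $\gamma$ at radius $R$* if some Markov kernel $Q$ satisfies

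$$\mathrm{KL}(K_y,Q_x)\le\gamma\qquad\text{whenever }\|x-y\|\le R.$$

**Proposition 4 (KL budgets).** Let $k<\infty$, $\sigma,R>0$ and $0<\eta\le1/2$. There are $(\sigma,\eta)$-filters with the following KL budgets at radius $R$.

1. $\gamma=k\ln(3+2R/\sigma)$, for every norm.
2. $\gamma=Ck\ln(1/\eta)(R/\sigma)^r$, where one may take $r=1$ for every norm and $r=\min\{q,2\}$ for $\ell_q^k$.

### 4.2 Certified transfer

Given a corrupted sample, choose $n$ of its points uniformly without replacement. Apply $K$ independently to each, and call the results $Z_1,\dots,Z_n$.

**Theorem 5 (Adaptivity certificate).** Let $0<\delta<1$ and $\eta=\delta/n$. Let $K$ be a $(\sigma,\eta)$-filter with KL budget $\gamma$ at radius $R=\varepsilon\eta^{-1/p}$. Suppose $m\ge4n^4(1+\gamma)^2/\delta^4$. Then, for every $\mathcal D$, every adaptive adversary with budget $\varepsilon$ and every measurable $f:\mathcal Z^n\to[0,1]$,

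$$\mathbb E f(Z_1,\dots,Z_n)\le\sup_{\nu:\ \mathrm W_p(\mathcal D,\nu)\le\varepsilon+\sigma}\mathbb E_{\nu^n}[f]+5\delta.$$

Running the original algorithm on $Z_1,\dots,Z_n$ gives the following bounds.

**Theorem 6 (Upper bounds).** Let $k<\infty$.

1. If $\sigma>0$, then $M(n)\le Cn^4k^2\ln^2(3+n\varepsilon/\sigma)$.
2. If $p<\infty$, then $M(n)\le Cn^4k^2\ln^2(2pn)$, even when $\sigma=0$.
3. If $\sigma>0$ and $r$ is as in Proposition 4, then
$$M(n)\le Cn^4\big(1+n^{r/p}\ln(2n)\,k(\varepsilon/\sigma)^r\big)^2.$$

**Remark 7 (Comparison with finite domains).** The proof of Theorem 5 follows the conditioning method of Blanc and Valiant (2025), with $\gamma$ in place of $\ln d$. Parts 1 and 2 of Theorem 6 use rounding and are modest extensions of their result. Part 3 uses continuous noise, for which the number of possible outputs is infinite while the KL budget can be far below $k$.

## 5 Separations and the Exact Characterization

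We now show where filtering cannot be improved upon. Each separation is witnessed by a binary testing task. The proofs are in Appendices A.3–A.6.

Theorem 6 omits one finite-dimensional case, and in that case the equivalence fails.

**Theorem 8 (Pointwise attacks without slack).** Let $p=\infty$ and $\sigma=0$. In every $\mathcal Z$, including $\mathbb R$, there is a task solvable with error $1/10$ from two samples against the oblivious adversary. No number of samples solves it with error $1/3$ against the adaptive adversary.

The quadratic dependence on the dimension in Theorem 6 is also necessary.

**Theorem 9 (Small slack).** There is an absolute constant $n_0$ such that $M(n_0)\ge ck^2$ for every $k$-dimensional norm, every $p$ and every $\sigma\le\varepsilon/5$.

No constant ratio between the budgets removes the dimension.

**Theorem 10 (Arbitrary slack).** The following hold for all $p$ and $\sigma$.

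1. Every $k$-dimensional norm satisfies $M(2)\ge c\sqrt k\,\varepsilon/b$.
2. The space $\ell_q^k$ satisfies $M(2)\ge ck(\varepsilon/b)^{\min\{q,2\}}$.
3. If $k=\infty$, there is a task with the two properties in Theorem 8.

Since $M(n)$ is nondecreasing, Theorems 6 and 8–10 combine into our main result.

**Theorem 11 (Characterization).**

1. $M(n)$ is finite for all $n$ if and only if $k<\infty$ and either $p<\infty$ or $\sigma>0$. Otherwise $M(2)=\infty$.
2. Fix $n\ge n_0$, $p$ and $\sigma/\varepsilon\in[0,1/5]$, with $(p,\sigma)\ne(\infty,0)$. Then $M(n)=\Theta(k^2)$, uniformly over all $k$-dimensional norms.
3. Fix $n\ge2$, $p$ and $q$. In $\ell_q^k$, the quantity $M(n)$ stays bounded as $k\to\infty$ if and only if $\sigma/\varepsilon=\Omega(k^{\max\{1/q,1/2\}})$.

Thus a dimension-free guarantee requires slack of order $\varepsilon\sqrt k$ for $\ell_2$ and $\ell_\infty$ attacks, and of order $\varepsilon k$ for $\ell_1$ attacks.

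## 6 Conclusions

We determined when robustness to Wasserstein shifts of the distribution implies robustness to coordinated perturbations of the sample. Whenever the implication holds, subsampling and filtering achieve it. This procedure has the optimal dependence on the dimension for small slack. In $\ell_q^k$, it also becomes dimension-free at the optimal order of slack.

**Limitations and future works.** For fixed $n$ and $\sigma\ge\varepsilon$, our bounds in $\ell_q^k$ are $\Omega(\kappa)$ and $O((1+\kappa)^2)$, where $\kappa=k(\varepsilon/\sigma)^{\min\{q,2\}}$. They locate the threshold but do not determine the exponent of $\kappa$. For a general norm, we only place the threshold for $\sigma/\varepsilon$ between $\sqrt k$ and $k$. We have not optimized the dependence on $n$, and the hard distributions have diameter much larger than the budget.

## A Appendix

### A.1 Proof of Proposition 4

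**Part 1.** Round $y$ to a nearest point of a maximal $\sigma$-separated set. This moves $y$ by at most $\sigma$. Let $Q_x$ be uniform on the points of that set within distance $R+\sigma$ of $x$. Comparing volumes shows that there are at most $(3+2R/\sigma)^k$ of them.

**Part 2, for a general norm or $q\le2$.** Let $U$ have density proportional to $e^{-\|u\|^r}$. For $r=1$, this is the noise of Hardt and Talwar (2010). We have

$$\|u+v\|^r+\|u-v\|^r\le2\|u\|^r+2\|v\|^r.$$

For $r=1$ this is the triangle inequality. For $r=q\le2$ it follows coordinatewise from $|s+t|^q+|s-t|^q\le2(s^2+t^2)^{q/2}\le2|s|^q+2|t|^q$. Since $U$ is symmetric,

$$\mathrm{KL}(U+v,U)=\mathbb E\|U+v\|^r-\mathbb E\|U\|^r\le\|v\|^r.$$

Scaling gives $\mathbb Ee^{\|U\|^r/2}=2^{k/r}$, so $\mathbb P(\|U\|^r>h)\le\eta$ for $h=4k\ln(1/\eta)$. The filter $y\mapsto y+\sigma h^{-1/r}U$, with $Q=K$, has KL budget $h(R/\sigma)^r$.

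**Part 2, for $2<q\le4$.** Let $G$ be standard Gaussian. By Gaussian concentration, $\mathbb P(\|G\|_q>h)\le\eta$ for $h=2k^{1/q}+\sqrt{2\ln(1/\eta)}$. Use the filter $y\mapsto y+\sigma G/h$, with $Q=K$. Since $\|v\|_2\le k^{1/2-1/q}\|v\|_q$, its KL budget is at most

$$\frac{h^2k^{1-2/q}R^2}{2\sigma^2}\le Ck\ln(1/\eta)(R/\sigma)^2.$$

**Part 2, for $q>4$.** Put $t=R/\sigma$. If $t>1$, Part 1 suffices, so assume $t\le1$. Define

$$\varphi(u)=\tfrac{15}{16}(1-u^2)_+^2,\qquad \varphi_a(u)=\varphi(u-a),\qquad \psi(u)=\varphi(u)+t^2e^{-|u|},$$

and let $\bar\psi=\psi/(1+2t^2)$, which is a probability density. We claim that for every real $a$,

$$\mathrm{KL}(\varphi_a,\bar\psi)\le C(t^2+a^4/t^2).\tag{2}$$

Suppose $|a|\le1$. Since $\sqrt\varphi$ is $2$-Lipschitz, $(\varphi_a-\varphi)^2\le32a^2(\varphi+a^2)$. The left side vanishes outside $[-2,2]$. Using $\ln x\le x-1$,

$$\mathrm{KL}(\varphi_a,\bar\psi)\le\int\frac{(\varphi_a-\psi)^2}{\psi}\le2\int\frac{(\varphi_a-\varphi)^2}{\psi}+4t^2\le C\Big(a^2+\frac{a^4}{t^2}+t^2\Big).$$

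This gives (2), because $2a^2\le t^2+a^4/t^2$. If $|a|>1$, then on the support of $\varphi_a$ we have $\ln(\varphi_a/\bar\psi)\le\ln(3/t^2)+|a|+1\le Ca^4/t^2$. So (2) holds again.

Let $s=\sigma k^{-1/q}$. The filter adds to each coordinate $s$ times an independent draw from $\varphi$, so it moves every point by at most $\sigma$. Define $Q$ in the same way with $\bar\psi$. If $\|y-x\|_q\le R$, the numbers $a_j=(y_j-x_j)/s$ satisfy $\frac1k\sum_ja_j^4\le t^4$ by the power mean inequality. Summing (2) over the coordinates gives $\mathrm{KL}(K_y,Q_x)\le Ckt^2$. ∎

### A.2 Proofs of Theorems 5 and 6

We first show that if the ambiguity set contains $\mathcal D$, then its center is nearly a valid oblivious attack.

**Lemma 12.** Let $0\le\theta<1$ and $\varepsilon'=(1-\theta)^{-1/p}\varepsilon$. If $\mathcal D\in\mathcal U_{\varepsilon',\Gamma}(\bar\mu)$, there is a law $\mu$ with

$$\mathrm W_p(\mathcal D,\mu)\le\varepsilon,\qquad \mathrm{TV}(\mu,\bar\mu)\le\theta+\sqrt{\Gamma/2}.$$

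*Proof.* Take $\bar{\mathcal D}$ as in the definition of $\mathcal U$, and an optimal coupling $\pi$ of $\bar{\mathcal D}$ and $\bar\mu$. Consider the measure

$$\pi'(dx,dy)=(1-\theta)\frac{d(\mathcal D\wedge\bar{\mathcal D})}{d\bar{\mathcal D}}(x)\,\pi(dx,dy).$$

Its marginals are dominated by $\mathcal D$ and $\bar\mu$, and its mass is at least $1-\theta-\mathrm{TV}(\mathcal D,\bar{\mathcal D})$. The $L^p(\pi')$ norm of $\|x-y\|$ is at most $\varepsilon$. Put the remaining mass of $\mathcal D$ on the diagonal, and let $\mu$ be the resulting second marginal. Pinsker's inequality completes the proof. ∎

**Proof of Theorem 5.** Reset $Y_i$ to $X_i$ whenever $\|Y_i-X_i\|>R$. This affects at most $\eta m$ indices, so it changes $\mathbb Ef$ by at most $\delta$. We analyze the modified attack.

Permute the pairs $(X_i,Y_i)$ uniformly at random, and draw $Z_i\sim K_{Y_i}$ independently for all $i\le m$. The triples $(X_i,Y_i,Z_i)$ are exchangeable, and the $X_i$ are still independent with law $\mathcal D$. Set $T=\lceil n(1+\gamma)/\delta^2\rceil$ and $N=nT$. The assumption on $m$ gives

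$$N(1+\gamma)/m\le\eta^2/2.\tag{3}$$

In particular, $N\le m/2$.

*Information bounds.* Let $B$ be a set of indices, and let $V$ be any function of $(X,Y,Z_{B^c})$. Given these variables, $Z_B$ has law $\prod_{i\in B}K_{Y_i}$. Its divergence from $\prod_{i\in B}Q_{X_i}$, which depends only on $X_B$, is at most $|B|\gamma$. Hence

$$\mathrm I(Z_B;V\mid X_B)\le|B|\gamma.\tag{4}$$

For $t\le N$, independence of the $X_i$ and (4) give

$$(m-t)\,\mathrm I(X_m;Z_{\le t})\le\mathrm I(X_{>t};Z_{\le t})\le\mathrm I(X_{>t};Z_{\le t}\mid X_{\le t})\le t\gamma.\tag{5}$$

The sequence $a_t=\mathrm I(Z_m;Z_{\le t})$ is nondecreasing. By (4) and (5),

$$a_N\le\mathrm I(X_m;Z_{\le N})+\mathrm I(Z_m;Z_{\le N}\mid X_m)\le2\gamma.$$

*Conditional independence.* This step is correlation rounding (Raghavendra and Tan, 2012). By telescoping, some $t\in\{0,n,\dots,N-n\}$ satisfies $a_{t+n}-a_t\le2\gamma/T$. Put $H=Z_{\le t}$. Let $\bar{\mathcal D}$, $\bar\mu$ and $\bar\nu=\bar\mu K$ be the conditional laws of $X_m$, $Y_m$ and $Z_m$ given $H$. The chain rule and exchangeability give

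$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{t+1},\dots,Z_{t+n}\mid H),\bar\nu^n\big)=\sum_{j=0}^{n-1}(a_{t+j}-a_t)\le\frac{2n\gamma}T\le2\delta^2.$$

By Pinsker's inequality and exchangeability,

$$\mathbb Ef(Z_1,\dots,Z_n)\le\mathbb E\,\mathbb E_{\bar\nu^n}[f]+\delta.\tag{6}$$

*The ambiguity set.* The indices after $t$ are exchangeable given $H$. For $p<\infty$, it follows that $\mathbb E[\|X_m-Y_m\|^p\mid H]\le m\varepsilon^p/(m-t)$. For $p=\infty$, the displacement is at most $\varepsilon$. Thus $\mathcal D\in\mathcal U_{\varepsilon',\Gamma}(\bar\mu)$ as in Lemma 12, with $\theta=t/m$ and $\Gamma=\mathrm{KL}(\bar{\mathcal D},\mathcal D)$. By (3) and (5),

$$\theta\le\eta,\qquad \mathbb E\Gamma=\mathrm I(X_m;H)\le\eta^2.$$

For each value of $H$, take $\mu$ from Lemma 12. Let $K'$ act as $K$, except that it cancels every move longer than $\sigma$. Then $\nu=\mu K'$ satisfies

$$\mathrm W_p(\mathcal D,\nu)\le\varepsilon+\sigma,\qquad \mathrm{TV}(\nu,\bar\nu)\le2\eta+\sqrt{\Gamma/2}.$$

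So $\mathbb E_{\bar\nu^n}[f]$ exceeds the supremum in the theorem by at most $n(2\eta+\sqrt{\Gamma/2})$, whose expectation is at most $3\delta$. Adding the errors from (6) and from the initial reset gives $5\delta$. ∎

**Proof of Theorem 6.** Let $f$ be the failure probability of the oblivious algorithm for the true law $\mathcal D$, and take $\delta=1/30$. Parts 1 and 3 follow from Theorem 5 and Proposition 4.

For Part 2, use the rounding filter with slack $\sigma'=\varepsilon\eta/p$. Its KL budget is at most $k\ln(5p/\eta^2)$. We have $(1+\eta/p)^p\le(1-\eta)^{-1}$. By Lemma 12 with $\Gamma=0$, every law within $\varepsilon+\sigma'$ of $\mathcal D$ is therefore within total variation $\eta$ of a law within $\varepsilon$ of $\mathcal D$. The error is at most $1/10+6\delta<1/3$. ∎

### A.3 Tags and payloads

All our hard distributions use the following encoding. Take a countable set of *tags* $\tau$, each with a bounded set $B_\tau\subset\mathcal Z$ of *payloads*. Choose points $z_\tau$ along a line so that the sets $z_\tau+B_\tau$ are more than $2\cdot10^4b$ apart. Encode $(\tau,x)$ as $z_\tau+x$. A point $z$ within $10^4b$ of $z_\tau+B_\tau$ is read as $(\tau,z-z_\tau)$.

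Under an oblivious attack, we couple each observation with a clean point, independently across observations. The expected displacement is at most $b$. A tag is therefore misread with probability at most $10^{-4}$, and never when $p=\infty$.

Our adaptive attacks change only payloads and move each by at most $\varepsilon$. They are thus valid for every $p$.

We also use the usual testing bound. Suppose priors on the two hypotheses, together with attacks, produce observations whose laws are within total variation $1/5$. Then every algorithm has error at least $2/5$.

### A.4 Proof of Theorem 8

**The task.** Rescale so that $\varepsilon=1$. Fix a unit vector $e$ and a norm-one functional $e^*$ with $e^*(e)=1$. Identify the leaves of the binary tree of depth $L$, from left to right, with $0,2^{-L},\dots,1-2^{-L}$.

An instance consists of a depth $L$, a sign $\chi(u)\in\{-1,1\}$ for each leaf, and a pointer from each internal node to one of its children. Following the pointers from the root leads to a leaf $u_*$. The correct answer is $s=\chi(u_*)$.

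Every sample has payload $(u_*+s)e$. Its tag contains $L$, the table $\chi$, and the pointer table with each entry erased independently with probability $1/10$.

**Oblivious attacks.** Apply $e^*$ to the first payload. Let $y$ be the largest leaf not exceeding the result, or $0$ if there is none. The budget forces $y\le u_*$ if $s=-1$, and $y\ge u_*$ if $s=1$.

Walk from the root to $y$, consulting the second tag. At the first visible pointer that leaves this path, output $1$ if it points left and $-1$ if it points right. If there is no such pointer, output $\chi(y)$.

If $y=u_*$, the output is correct. Otherwise it is correct whenever the pointer is visible at the node where the paths to $y$ and $u_*$ separate. The second tag is independent of $y$, so this has probability $9/10$.

**Adaptive attacks.** Fix $m$ and an algorithm. Draw the signs and pointers uniformly at random, and let $\pi$ be the conditional law of $u_*$ given the $m$ tags. It depends only on the visible pointers, so it is independent of $\chi$.

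Let $J$ count the nodes on the path to $u_*$ whose pointers are erased in all $m$ tags. Then $J\sim\mathrm{Bin}(L,10^{-m})$ and $\pi(u_*)=2^{-J}$. Hence

$$\mathbb E\sum_u\pi(u)^2=\mathbb E\,\pi(u_*)=(1-10^{-m}/2)^L.$$

Given the tags, let $A(y)\in[-1,1]$ be the expected output when all payloads equal $ye$. If $s=-1$, the adversary can choose any leaf $y\le u_*$, and it picks one maximizing $A$. If $s=1$, it can choose any leaf $y\ge u_*$, and it picks one minimizing $A$.

Put $\bar A(u)=\max_{y\le u}A(y)$. Since $\min_{y\ge u}A(y)\le\bar A(u)$,

$$\mathbb E[s\cdot\text{output}\mid\text{tags}]\le\sum_u\pi(u)\chi(u)\bar A(u)\le3\max_v\Big|\sum_{u\ge v}\pi(u)\chi(u)\Big|.$$

The last step is summation by parts, as $\bar A$ is nondecreasing with values in $[-1,1]$. Doob's $L^2$ inequality, applied conditionally on $\pi$, bounds the expectation of the right side by $6(1-10^{-m}/2)^{L/2}$. This tends to zero as $L\to\infty$. The task contains every $L$, so the worst-case error is at least $1/2$. ∎

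### A.5 Proof of Theorem 9

We use a theorem of Bourgain, reproved by Arias-de-Reyna et al. (1998). For all sufficiently large $k$, the unit ball of every $k$-dimensional normed space contains $e^{ck}$ points at pairwise distance at least $1.4$. Since $M(n_0)\ge1$, we may assume that $k$ is large.

**The task.** Let $\mathbb F$ be the field with $2^{16}$ elements. For some integer $\ell\ge ck$, choose such separated points $e_{u,v}$ indexed by $(u,v)\in\mathbb F^\ell\times\mathbb F^\ell$. A tag is a triple $(a,r,h)$, where $a,r\in\mathbb F^\ell$ are independent and uniform.

- Under the null hypothesis, $h\in\mathbb F$ is independent and uniform, and the payload is $0$.
- An alternative is indexed by a matrix $A\in\mathbb F^{\ell\times\ell}$. Here $h=a^\top Ar$, and the payload is $2\varepsilon e_{A^\top a,\,Ar}$.

**Oblivious attacks.** Decode each payload to the index $(u,v)$ of a nearest point $2\varepsilon e_{u,v}$. Accept a pair of samples if

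$$u_1^\top r_1=h_1\qquad\text{and}\qquad u_1^\top r_2=a_1^\top v_2.$$

This consistency check is modeled on the Merlin–Arthur protocol of Aaronson and Wigderson (2009).

Under an alternative, Markov's inequality and $b\le1.2\varepsilon$ show that each sample moves less than $1.4\varepsilon$ with probability at least $1/7$. Such a sample is decoded correctly. A pair is therefore accepted with probability at least $1/49$.

Under the null, first run the check with the clean tags. Condition on $(a_1,r_1)$, and fix the attack's randomness on the first sample, so that $u_1=u(h_1)$. Let $\mathcal H=\{h:u(h)^\top r_1=h\}$. The vectors $u(h)$ for $h\in\mathcal H$ are distinct.

Let $J$ count those $h\in\mathcal H$ with $u(h)^\top r_2=a_1^\top v_2$. Two distinct vectors have the same product with $r_2$ with probability $1/|\mathbb F|$. Hence $\mathbb E[J(J-1)]\le|\mathbb F|$, and so $\mathbb EJ\le1+\sqrt{|\mathbb F|}$. Since $h_1$ is uniform, the acceptance probability is $\mathbb EJ/|\mathbb F|\le1/128$. Allowing for misread tags, it is less than $1/100$.

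A fixed number of independent pairs now distinguishes the hypotheses with error $1/10$. This defines $n_0$.

**Adaptive attacks.** Let $m\le\ell^2/2$. We first show that the matrices $a_ir_i^\top$, $i\le m$, are linearly independent with probability at least $9/10$.

Let $V$ be a space of matrices of dimension at most $\ell^2/2$, and let $B$ be uniform in its annihilator. Orthogonality of additive characters gives

$$\mathbb P(ar^\top\in V)=\mathbb E\,|\mathbb F|^{-\operatorname{rank}B}\le|\mathbb F|^{-\ell/8}+|\mathbb F|^{-\ell^2/4}.$$

The inequality holds because at most $|\mathbb F|^{\ell^2/4}$ matrices have rank at most $\ell/8$, whereas the annihilator has at least $|\mathbb F|^{\ell^2/2}$ elements. A union bound over the $m$ successive spans proves the claim for large $\ell$.

Give $A$ the uniform prior. Conditionally on any $(a_i,r_i)_{i\le m}$ for which independence holds, the vector $(h_i)$ is uniform under both hypotheses.

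Under the null, the adversary draws $A$ uniformly from the solutions of $a_i^\top Ar_i=h_i$, $i\le m$, and moves payload $i$ to $\varepsilon e_{A^\top a_i,\,Ar_i}$. Under the alternative, it halves every payload. Each move has length at most $\varepsilon$, and the two conditional laws of the observations coincide. When independence fails, the adversary does nothing. The total variation is at most $1/10$, so $M(n_0)>\ell^2/2$. ∎

### A.6 Proof of Theorem 10

The construction exploits the gap between a perturbation chosen before a random measurement and one chosen after it. A similar gap separates random from adversarial noise for linear classifiers (Fawzi et al., 2016).

**Lemma 13.** Let $E\subset\mathcal Z$ be a finite-dimensional subspace, and let $w$ be a finitely supported random linear functional on $E$. Suppose that:

1. $\mathbb E|w(v)|\le\|v\|$ for all $v\in E$.
2. With probability at least $9/10$, independent copies $w_1,\dots,w_m$ admit a vector $v\in E$ with $\|v\|\le\varepsilon/(120b)$ and $w_j(v)=1$ for all $j$.

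Then some task is solvable obliviously with error $1/10$ from two samples, but not adaptively with error $1/3$ from $m$ samples.

*Proof.* Put $g=40b$, and let $B$ be a ball in $E$ of large radius. An instance is a pair $(x,s)\in B\times\{0,1\}$, with correct answer $s$. Each sample has payload $x$ and tag

$$(w,h),\qquad h=\lfloor w(x)/g\rfloor+3s,$$

with a fresh copy of $w$.

Against an oblivious attack, map the first payload to a nearest point $y\in E$, chosen measurably. Output $1$ exactly when $h_2-w_2(y)/g>1$. Consider this test run with the clean tags. It is correct whenever $|w_2(y-x)|<g$. We have $\mathbb E\|y-x\|\le2b$, and $w_2$ is independent of $y$. By condition 1 and Markov's inequality, the error of the actual test is at most $2b/g+2\cdot10^{-4}<1/10$.

For the adaptive attack, draw $x$ uniformly from $B$. If $s=0$, do nothing. If $s=1$ and the vector in condition 2 exists, choose it as a function of $w_1,\dots,w_m$. Replace every payload by $x'=x+3gv$, a move of length at most $\varepsilon$. The tags now satisfy $h_j=\lfloor w_j(x')/g\rfloor$, exactly as for $s=0$ with payload $x'$.

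If $B$ is large enough, every translation of length at most $\varepsilon$ changes its uniform law by at most $1/10$ in total variation. The laws of the observations under $s=0$ and $s=1$ are then within $1/5$. ∎

**Part 1.** By John's theorem, there are a Euclidean norm $|\cdot|\le\|\cdot\|$ and a finitely supported random vector $u$ with $\|u\|=|u|=1$ and $\mathbb Euu^\top=\mathrm{Id}/k$. The functional $w=\sqrt k\langle u,\cdot\rangle$ satisfies condition 1.

Let $m\le\sqrt k\,\varepsilon/(240b)$. The Gram matrix $G$ of $m$ independent copies of $u$ satisfies $\mathbb E\|G-\mathrm{Id}\|_{\mathrm F}^2\le m^2/k$. Thus $\|G-\mathrm{Id}\|_{\mathrm F}\le1/2$ with probability at least $9/10$. On that event, $\alpha=G^{-1}\mathbf 1$ satisfies $\|\alpha\|_1\le2m$. The vector $v=k^{-1/2}\sum_j\alpha_ju_j$ has $w_j(v)=1$ for all $j$, and $\|v\|\le2m/\sqrt k$. Condition 2 follows.

**Part 2, for $q\le2$.** Let $w(v)=k^{1/q}v_i$ for a uniformly random coordinate $i$. Hölder's inequality gives condition 1. Take $v$ equal to $k^{-1/q}$ on the sampled coordinates and zero elsewhere. Then $\|v\|_q\le(m/k)^{1/q}$, so condition 2 holds for $m\le k(\varepsilon/(120b))^q$.

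**Part 2, for $q>2$.** Let $w=k^{1/q-1/2}\langle\xi,\cdot\rangle$, with $\xi$ uniform on $\{-1,1\}^k$. Condition 1 follows from $\|v\|_2\le k^{1/2-1/q}\|v\|_q$.

Let $m\le k(\varepsilon/(240b))^2$, and put $S(\alpha)=\|\sum_{j\le m}\alpha_j\xi_j\|_1$. Khintchine's inequality gives $\mathbb ES(\alpha)\ge k\|\alpha\|_2/\sqrt2$. Symmetrization and contraction over the $k$ independent coordinates give

$$\mathbb E\sup_{\|\alpha\|_2\le1}\big(\mathbb ES(\alpha)-S(\alpha)\big)\le2\sqrt{km}.$$

With probability at least $9/10$, this supremum is at most $20\sqrt{km}\le k/5$. Then $S(\alpha)\ge k\|\alpha\|_2/2$ for all $\alpha$.

On that event, the map $\sum_j\alpha_j\xi_j\mapsto\sum_j\alpha_j$ is a well-defined functional of norm at most $2\sqrt m/k$ on a subspace of $\ell_1^k$. The Hahn–Banach theorem gives $v'$ with $\|v'\|_\infty\le2\sqrt m/k$ and $\langle\xi_j,v'\rangle=1$ for all $j$. The vector $v=k^{1/2-1/q}v'$ has $w_j(v)=1$ and $\|v\|_q\le2\sqrt{m/k}$. Condition 2 follows.

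**Part 3.** For each $m$, choose a finite-dimensional subspace $E_m$ of dimension at least $(240mb/\varepsilon)^2$. Apply the construction of Part 1 in $E_m$, and append $m$ to every tag. Take the union of the resulting tasks, which uses countably many tags. The two-sample algorithm reads $m$ from the tags and runs the corresponding test. For every sample size $m$, the $m$-th subtask rules out adaptive error $1/3$. ∎
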